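# Bounded Differences Thresholds for the Convergence of Message-Passing Graph Neural Networks on Large Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordonnier, Keriven, Tremblay and Vaiter proved that a message-passing graph neural network on a random graph with $n$ nodes converges to its continuous counterpart when its aggregations have bounded differences $D_n=o(1/\sqrt{n\ln n})$. We study how far this condition can be relaxed. For arbitrary aggregations, it cannot be relaxed at all. The usual aggregations, however, are unchanged when the whole neighborhood is replicated, and for this class we show that the threshold lies at the scale of $\ln\ln n$. For Lipschitz aggregations, $D_n=O((\ln\ln n)^{-\gamma})$ with $\gamma>2$ implies that the continuous counterpart exists and that the network converges on every random graph model. Conversely, we construct an aggregation with $\gamma=1$ whose output on a three-block model is asymptotically a fair coin. Both proofs rest on Diophantine approximation. When $D_n=O(n^{-\beta})$, we determine the exact worst-case exponents of the fluctuations and of the bias for all $0<\beta\le1$.

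## 1 Introduction

Message-Passing Graph Neural Networks (MPGNNs) update each node by aggregating information from its neighbors. A common way to understand them on large graphs is to draw the graph from a latent position model and to compare the network with a continuous counterpart acting on the latent space. Early convergence results concerned spectral filters and normalized means (Keriven et al., 2020; Maskey et al., 2022).

Cordonnier et al. (2024) extended them to generic aggregations, with no regularity assumption on the random graph model. Their key quantity is the largest change $D_n$ of an aggregation when one neighbor is replaced. If the continuous counterpart exists, McDiarmid's inequality yields convergence when $D_n=o(1/\sqrt{n\ln n})$. The maximum, whose differences do not vanish, needs a separate argument and a regular model. This leaves two questions: what happens when $D_n$ vanishes more slowly, and how large the bias can be, since their general bound takes it as an input.

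**Contributions.** We first show that the condition of Cordonnier et al. is optimal for arbitrary aggregations, logarithm included (Theorem 5). The counterexample depends explicitly on the number of neighbors. None of their five examples does: each is *replication invariant*, that is, a function of the empirical distribution of the messages.

Our main results concern this class. For $\alpha$-Hölder aggregations, differences of order $(\ln\ln n)^{-\gamma}$ with $\gamma>1+1/\alpha$ imply both the existence of the counterpart and convergence (Theorem 6). Differences of order $1/\ln\ln n$ do not imply convergence, even when the bias is zero (Theorem 7). This identifies the scale of the threshold, but not the exact power of $\ln\ln n$. For polynomially decaying differences, we obtain matching upper and lower exponents (Theorem 8).

**Related work.** The closest work is Cordonnier et al. (2024), whose framework and layer-by-layer error decomposition we use. Keriven and Viegas (2026) rely on the same bounded differences method for generic aggregations. Refinements of McDiarmid's inequality allow exceptional sets (Combes, 2015) or exploit second-order differences (Maurer and Pontil, 2018). They work at a single sample size, whereas our argument uses all sizes together.

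Replication invariance is compatibility with duplication in the sense of Levin et al. (2025). That work and Levin and Chandrasekaran (2026) derive convergence rates from continuity in a metric that compares inputs of different sizes. In statistics, the link between weak continuity and consistency is classical (Hampel, 1971). Here, such continuity is what has to be proved. It is immediate when $D_n=O(1/n)$, and in the Lipschitz case our bias exponent then reduces to that of Dudley (1969) for the Prokhorov distance.

Our proofs borrow dyadic chaining, Dirichlet's pigeonhole argument, and the use of distance functions to build Lipschitz examples. The recursion behind Theorem 7 resembles the lower bound of Erdős (1950) on the length of Egyptian fractions.

**Outline.** Section 2 sets the framework. Section 3 gives the thresholds and Section 4 the rates. The full proofs are in the appendices.

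## 2 Notations and Definitions

The norm $\|\cdot\|$ is the supremum norm and $\mathrm{TV}$ is the total variation distance. A graph has $n$ nodes, each with $N=n-1$ neighbors. The letter $m$ denotes the size of a generic multiset. The positive constants $c,C$ may change from line to line.

### 2.1 Message-Passing GNNs on Random Graphs

A *random graph model* $(W,P)$ consists of a probability measure $P$ on a compact set $\mathcal X\subset\mathbb R^d$ and a symmetric measurable kernel $W:\mathcal X^2\to[0,1]$. We draw $X_1,\dots,X_n$ independently from $P$ and give the edge $\{i,j\}$ the weight $W(X_i,X_j)$.

Given a measurable signal $f:\mathcal X\to[0,1]^{d_0}$, an MPGNN with $L$ layers computes $z_i^{(0)}=f(X_i)$ and

$$z_i^{(l)}=F^{(l)}\Big(z_i^{(l-1)},\{\!\{(z_j^{(l-1)},W(X_i,X_j))\}\!\}_{j\ne i}\Big)\in[0,1]^{d_l}.$$

We call the elements of the multiset *messages*. Their dimension is at most $q=1+\max_{l<L}d_l$. Other bounded boxes reduce to unit cubes by an affine change of variables. Each aggregation $F=F^{(l)}$ is defined on multisets of all sizes and satisfies the following two assumptions.

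**Assumption 1 (Hölder property).** There are $\Lambda\ge1$ and $0<\alpha\le1$ such that, for all $m$ and all inputs,

$$\big\|F(z,\{\!\{u_j\}\!\}_{j\le m})-F(z',\{\!\{u'_j\}\!\}_{j\le m})\big\|\le\Lambda\max\big(\|z-z'\|,\max_j\|u_j-u'_j\|\big)^\alpha .$$

**Assumption 2 (Bounded differences).** Replacing one message in a multiset of size $m$ changes $F$ by at most $D_m$, where $(D_m)$ is nonincreasing.

These are somewhat stronger than the corresponding assumptions of Cordonnier et al. (2024), taken without their optional transform $\psi$. They keep the weights fixed in the first, and require the second only for messages that the model can produce. Our counterexamples therefore satisfy their assumptions, while our upper bounds use the versions above.

**Definition 3 (Continuous counterpart).** Put $f^{(0)}=f$. Given $f^{(l-1)}$, let $\mu_x$ be the law of $(f^{(l-1)}(Y),W(x,Y))$ for $Y\sim P$, and let

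$$f_n^{(l)}(x)=\mathbb E\,F^{(l)}\big(f^{(l-1)}(x),\{\!\{U_1,\dots,U_N\}\!\}\big),\qquad U_j\overset{\text{i.i.d.}}{\sim}\mu_x .$$

The network has a *continuous counterpart on $(W,P)$* if, for every $f$ and successively for each $l$, the sequence $f_n^{(l)}$ has a limit $f^{(l)}$ in $L^\infty_P$.

This property passes to isomorphic models, since an isomorphism only reindexes the laws $\mu_x$. The error of interest is $\mathrm{MAE}_n=\max_i\|z_i^{(L)}-f^{(L)}(X_i)\|$. It is controlled by the *bias* and the *fluctuation*,

$$s_n=\max_l\|f_n^{(l)}-f^{(l)}\|_{L^\infty_P},$$

$$V_n=\max_{l,i}\Big\|F^{(l)}\big(f^{(l-1)}(X_i),\{\!\{(f^{(l-1)}(X_j),W(X_i,X_j))\}\!\}_{j\ne i}\big)-f_n^{(l)}(X_i)\Big\| .$$

Indeed, by Assumption 1, the maximal error $e_l$ at layer $l$ satisfies $e_0=0$ and $e_l\le\Lambda e_{l-1}^\alpha+V_n+s_n$ almost surely. As $V_n+s_n\le2$, we get

$$\mathrm{MAE}_n\le C\,(V_n+s_n)^{\alpha^{L-1}}.\tag{1}$$

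Cordonnier et al. (2024, Section 5.2.1) use the bound $V_n\le CD_N\sqrt{n\ln(n/\rho)}$, valid with probability at least $1-\rho$. This gives their condition $D_m=o(1/\sqrt{m\ln m})$.

### 2.2 Replication Invariance

**Definition 4.** An aggregation is *replication invariant* if $F(z,\{\!\{u_1,\dots,u_m\}\!\})$ depends on the multiset only through the measure $\frac1m\sum_j\delta_{u_j}$.

Arithmetic means, degree-normalized means, attention, generalized means and the maximum all have this property. It is preserved by concatenating aggregations and by applying an update function to the result.

**Example (Power means).** For scalar inputs in $[0,1]$ and $r\ge1$, the mean $A_r=(\frac1m\sum_ju_j^r)^{1/r}$ is $1$-Lipschitz with $D_m=m^{-1/r}$, by Minkowski's inequality. For $r\ge2$ this is too slow for a direct use of McDiarmid's inequality, and Cordonnier et al. first raise the output to the power $r$. The mixture $\int_0^1A_{1/s}\,\mathrm ds$ has differences of order $1/\ln m$. Theorem 6 below applies to both directly.

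## 3 Thresholds for Convergence

### 3.1 Arbitrary Aggregations

**Theorem 5 (Optimality for arbitrary aggregations).** *There is a random graph model with the following property. For every nonincreasing sequence $(D_m)$ that is not $o(1/\sqrt{m\ln m})$, some one-layer MPGNN satisfies Assumptions 1 and 2 with $\alpha=\Lambda=1$ and has a continuous counterpart on this model, but $\mathrm{MAE}_n$ does not tend to $0$ in probability.*

*Sketch of proof (full proof in Appendix A).* We average about $\sqrt{m\ln m}$ order statistics just below the median. The kernel gives polynomially many nodes nearly independent neighborhoods, and one of them deviates enough to be detected. ∎

### 3.2 Replication Invariant Aggregations

**Theorem 6 (Convergence under doubly logarithmic decay).** *Let the aggregations be replication invariant and satisfy Assumptions 1 and 2 with*

$$D_m=\Lambda\,\big(\ln\ln(m+16)\big)^{-\gamma},\qquad\gamma>1+1/\alpha .$$

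*Then the network has a continuous counterpart on every random graph model. Moreover, there is a sequence $\varepsilon_n\to0$, independent of $W$, $P$ and $f$, such that*

$$\mathbb P(\mathrm{MAE}_n>\varepsilon_n)\le n^{-2}\sum_{l=1}^Ld_l .$$

*In particular, $\mathrm{MAE}_n\to0$ almost surely.*

*Sketch of proof (full proof in Appendix B).* After rounding the messages to a fixed grid, a neighborhood is a rational point of a simplex. A point with a small denominator also represents a small multiset, in which one replacement moves a large mass. We therefore join two samples through good rational approximations with smaller denominators. A uniform version of Dirichlet's theorem shows that $O(\ln\ln m)$ changes of denominator suffice at accuracy $1/m$. Each change is made by placing $J$ groups of messages along segments between grid points, then sliding mass along these segments. It costs $O(JD_m+J^{-\alpha})$, which is $O(D_m^{\alpha/(1+\alpha)})$ for the best $J$. ∎

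One might now expect $D_m\to0$ to be enough. It is not.

**Theorem 7 (Failure at $1/\ln\ln m$).** *There are a model with three equally likely latent positions and a replication invariant one-layer MPGNN, satisfying Assumptions 1 and 2 with $\alpha=\Lambda=1$ and $D_m=1/\ln\ln(m+16)$, such that the following hold.*

- *The continuous counterpart on this model is the constant $1/2$, and $s_n=0$ for all $n\ge2$.*
- *Both $\mathbb P(z_1^{(1)}=5/12)$ and $\mathbb P(z_1^{(1)}=7/12)$ tend to $1/2$.*

*Sketch of proof (full proof in Appendix C).* A node sees three weights, with counts $N_0,N_1,N_2$. The ratio $(N_0-N_1)/(N_0-N_2)$ is typically hard to approximate by fractions with small denominators. Hence every multiset close to the sample is large, and a replacement in it moves little mass. Reversing the sign of $N_0-N_2$ then takes at least a constant times $\ln\ln n$ replacements, so an admissible aggregation can read this sign. ∎

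## 4 Optimal Rates for Polynomial Differences

For $0<\beta\le1$, put $Q=q/\alpha$ and

$$\theta_{\mathrm b}=\frac{\beta}{2+(2-\beta)Q},\qquad\theta_0=\frac{\beta}{2+2(1-\beta)Q},\qquad\theta_{\mathrm f}=\max\Big(\beta-\frac12,\ \theta_0\Big).$$

Note that $0<\theta_{\mathrm b}<\theta_0\le\theta_{\mathrm f}\le1/2$.

**Theorem 8 (Exact exponents).** *Consider MPGNNs with replication invariant aggregations that satisfy Assumptions 1 and 2 with $D_m=\Lambda m^{-\beta}$.*

- **Upper bounds.** *On every model the continuous counterpart exists and $s_n\le Cn^{-\theta_{\mathrm b}}$. For $0<\rho<1$, with probability at least $1-\rho$,*
$$V_n\le C\,n^{-\theta_{\mathrm f}}\sqrt{\ln(n/\rho)} .$$
*Hence $\mathrm{MAE}_n\le Cn^{-\theta_{\mathrm b}\alpha^{L-1}}$ with probability at least $1-1/n$. The constant depends only on $\alpha,\beta,\Lambda,L$ and the $d_l$.*

- **Lower bounds.** *Fix $q\ge2$, $\alpha$, $\beta$ and $L$. There is $c>0$ such that, for every large $n$, each of the following holds for some network with $\Lambda=1$ and some model and signal, which may depend on $n$.*
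  - *(a) $s_n\ge cn^{-\theta_{\mathrm b}}$, and $\mathrm{MAE}_n\ge cn^{-\theta_{\mathrm b}\alpha^{L-1}}$ with probability at least $1/2$.*
  - *(b) $V_n\ge cn^{-\theta_{\mathrm f}}$ with probability at least $1/4$.*

The proofs are in Appendices B.4 and C.3. The identity

$$(2\beta-1)\big(1+(1-\beta)Q\big)-\beta=(1-\beta)\big((2\beta-1)Q-1\big)$$

shows that McDiarmid's exponent $\beta-\frac12$ is optimal in this class exactly when $\beta\ge\frac12+\frac1{2Q}$. In the worst case, the bias always dominates. For instance, when $\alpha=\beta=1$, the fluctuation exponent is $1/2$ but the error can be of order $n^{-1/(q+2)}$. The dimension-free rates known for means and attention thus require more than Lipschitz continuity and differences $O(1/m)$. Table 1 collects the results for $\alpha=1$.

| Aggregations | $D_m$ | Worst-case behavior |
|---|---|---|
| arbitrary, with a counterpart | $o(1/\sqrt{m\ln m})$ | convergence (Cordonnier et al.) |
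| arbitrary, with a counterpart | any other sequence | failure (Theorem 5) |
| replication invariant | $m^{-\beta}$ | error of order $n^{-\beta/(2+(2-\beta)q)}$ (Theorem 8) |
| replication invariant | $(\ln\ln m)^{-\gamma}$, $\gamma>2$ | convergence (Theorem 6) |
| replication invariant | $(\ln\ln m)^{-1}$ | failure (Theorem 7) |

*Table 1: Lipschitz aggregations on arbitrary random graph models.*

## 5 Conclusion

The bounded differences condition of Cordonnier et al. (2024) is optimal for aggregations that may depend on the size of the neighborhood. For replication invariant aggregations, the factor $\sqrt{n\ln n}$ can be replaced by a power of $\ln\ln n$, and cannot be replaced by $\ln\ln n$ itself. For polynomial differences, the exponents of both error terms are now known.

We have not determined the critical power, which lies between $1$ and $1+1/\alpha$. Our upper bound pays $D_m^{\alpha/(1+\alpha)}$ for a change of denominator, while our lower bound charges only $D_m$.

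## Appendix A. Proof of Theorem 5

**The aggregation.** Let $w_{(1)}\le\dots\le w_{(m)}$ be the sorted weights. Put $k_m=\lceil\sqrt{m\ln m}\rceil$, $h_m=\lfloor m/2\rfloor$ and $a_m=\min(1,k_mD_m)$. By hypothesis, $\limsup a_m>0$. Define

$$F=\frac{a_m}{k_m}\sum_{j=h_m-k_m+1}^{h_m}w_{(j)}$$

if $1\le k_m\le h_m$, and $F=0$ otherwise. Order statistics are $1$-Lipschitz, so Assumption 1 holds. When one weight is replaced, they all move in the same direction, by at most $1$ in total. This gives Assumption 2. If the weights are binary with $Z$ zeros, then for large $m$,

$$F=a_m\min\big(1,(h_m-Z)_+/k_m\big).$$

**The model.** Let $P$ be uniform on $[0,1]^2$. A point $x=(x_1,x_2)$ has the label $\ell(x)=\lfloor1/x_1\rfloor$, with $\ell(x)=1$ if $x_1=0$. The label $k$ has probability $1/(k(k+1))$. Let $\epsilon_k(x)$ be the $k$th binary digit of $x_2$, and set

$$W(x,y)=\epsilon_{\ell(x)}(y)+\epsilon_{\ell(y)}(x)\bmod2 .$$

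For every $x$, the weight $W(x,Y)$ is a fair bit. Hence $0\le f_n^{(1)}\le\sqrt N/(2k_N)\to0$, and the continuous counterpart is $0$.

**The error.** Let $R=\lfloor n^{1/3}\rfloor$. With probability at least $1-Re^{-n/(R(R+1))}\to1$, all the labels $1,\dots,R$ occur. Select the first node with each of these labels. Condition on all the labels and on the positions of the selected nodes.

The weight between the selected node of label $k$ and an unselected node $j$ is $\epsilon_k(X_j)$ plus a known bit. These $R(n-R)$ weights are therefore independent fair bits. The numbers $Z'_k$ of zeros among them, one for each selected node, are independent $\mathrm{Bin}(n-R,1/2)$ variables. Stirling's formula gives

$$\mathbb P\big(Z'_k\le n/2-\tfrac14\sqrt{n\ln n}\big)=n^{-1/8+o(1)} .$$

Since $1/3>1/8$, this event occurs for some $k$ with probability tending to $1$. At that node $Z\le Z'_k+R$, so $h_N-Z\ge k_N/5$ for large $n$. Thus $\mathbb P(\mathrm{MAE}_n\ge a_N/5)\to1$. ∎

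## Appendix B. Proofs of the Upper Bounds

### B.1 Reduction to a simplex

Let $\mathcal M_m$ be the set of measures $\frac1m\sum_{j\le m}\delta_{u_j}$ with $u_j\in[0,1]^q$, and let $\mathcal M=\bigcup_m\mathcal M_m$. We use two kinds of *moves* on $\mathcal M$.

- A *displacement of size $\varepsilon$* moves every point of some representation by at most $\varepsilon$.
- A *replacement of order $m$* changes one point of an $m$-point representation.

Call $\Phi:\mathcal M\to[0,1]$ *admissible* if these moves change it by at most $\Lambda\varepsilon^\alpha$ and $D_m$ respectively. For a replication invariant layer, every coordinate of $F^{(l)}(z,\cdot)$ is admissible, after padding the messages with ignored coordinates if necessary.

For an integer $M\ge1$, partition $[0,1]^q$ into $K=M^q$ cubes of side $1/M$, and let $\Gamma$ be the set of their centers. Let $\Delta\subset\mathbb R^K$ be the simplex of probability measures on $\Gamma$, and $\Delta_m=\Delta\cap\frac1m\mathbb Z^K$. We write $[\nu]\in\Delta$ for the vector of masses that $\nu$ gives to the cubes. For admissible $\Phi$,

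$$|\Phi(\nu)-\Phi([\nu])|\le\Lambda M^{-\alpha}\qquad(\nu\in\mathcal M).\tag{2}$$

We use two elementary facts. Any $p,p'\in\Delta_m$ are joined by $m\,\mathrm{TV}(p,p')$ replacements of order $m$. Any $\xi\in\Delta$ has a *rounding* in $\Delta_m$ at distance at most $1/m$, obtained by rounding its partial sums down.

Let $\omega_K(\eta)$ be the supremum of $|\Phi(p)-\Phi(p')|$ over admissible $\Phi$ and rational $p,p'\in\Delta$ with $\mathrm{TV}(p,p')\le\eta$.

**Lemma 9.** *Suppose that $\omega_K(\eta)\to0$ as $\eta\to0$, for every $M$. Let $\Phi$ be admissible, and let $\hat\mu_N$ be the empirical measure of $N$ independent samples from a law $\mu$ on $[0,1]^q$. There is $\overline\Phi(\mu)\in[0,1]$ such that, for all $M$, $N$ and $t>0$, with probability at least $1-e^{-t}$,*

$$|\Phi(\hat\mu_N)-\overline\Phi(\mu)|\le2\Lambda M^{-\alpha}+\omega_K\Big(\sqrt{(K+t)/N}\Big).\tag{3}$$

*Consequently, $|\mathbb E\Phi(\hat\mu_N)-\overline\Phi(\mu)|$ is at most the right-hand side plus $e^{-t}$.*

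*Proof.* By the law of large numbers, there are $\nu_k\in\mathcal M$ with $[\nu_k]\to[\mu]$ for every $M$. By (2) and the hypothesis, $\Phi(\nu_k)$ is a Cauchy sequence. Let $\overline\Phi(\mu)$ be its limit.

Theorem 15 and a union bound over the $2^K$ subsets of $\Gamma$ give $\mathrm{TV}([\hat\mu_N],[\mu])\le\sqrt{(K+t)/(2N)}$ with probability at least $1-e^{-t}$. On this event, $\mathrm{TV}([\hat\mu_N],[\nu_k])\le\sqrt{(K+t)/N}$ for large $k$. Apply (2) twice and let $k\to\infty$. ∎

### B.2 Changing the denominator

The next lemma compares nearby points whose denominators may be unrelated.

**Lemma 10.** *Let $J\ge2$ and $m\ge7JK^2$ be integers. Let $p\in\Delta_b$ and $p'\in\Delta_{b'}$, with $b,b'\le m$ and $\|p-p'\|\le6/m$. Then every admissible $\Phi$ satisfies*

$$|\Phi(p)-\Phi(p')|\le28KJD_m+\Lambda J^{-\alpha}.$$

*Proof.* Replacing $b$ and $b'$ by multiples, we may assume $b,b'\in[m,2m]$. Choose $o\in\Gamma$ with $p_o\ge1/K$. For $g\in\Gamma\setminus\{o\}$ and $0\le j\le J$, let $g_j=o+\frac jJ(g-o)$. For $1\le j\le J$, put

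$$T_{g,j}=p_g+\frac1b\Big\lceil\frac{7b(J-j)}m\Big\rceil,\qquad T'_{g,j}=p'_g+\frac1{b'}\Big\lceil\frac{7b'(J-j)}m\Big\rceil,$$

and set $T_{g,J+1}=T'_{g,J+1}=0$. Both sequences are nonincreasing in $j$. Each ceiling adds at most $1/m$, and $|p_g-p'_g|\le6/m$. Therefore

$$T_{g,j+1}\le T'_{g,j},\qquad T'_{g,j+1}\le T_{g,j},\tag{4}$$

$$\sum_{g\ne o}\max(T_{g,1},T'_{g,1})\le\sum_{g\ne o}\Big(p_g+\frac{7J}m\Big)\le1-\frac1K+\frac{7JK}m\le1 .\tag{5}$$

Let $\nu$ put mass $T_{g,j}-T_{g,j+1}$ at $g_j$ for all $g\ne o$ and $1\le j\le J$, and the remaining mass at $o$. Masses add where points coincide. This measure is obtained from $p$ by moving $\sum_{g\ne o}b(T_{g,1}-p_g)\le14KJ$ of its $b$ points away from $o$. Hence $|\Phi(p)-\Phi(\nu)|\le14KJD_m$. The same holds for $p'$ and the measure $\nu'$ defined by $T'$.

It remains to join $\nu$ and $\nu'$ by a displacement of size $1/J$. Take $bb'$ indices. By (5), we can reserve disjoint blocks of $bb'\max(T_{g,1},T'_{g,1})$ indices, one for each $g\ne o$. Send the $i$th index of the block $g$ to $g_j$, where

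$$j=\#\{1\le k\le J:\ i\le bb'\,T_{g,k}\},$$

and send all unreserved indices to $o$. This is a representation of $\nu$, and the same rule with $T'$ represents $\nu'$. By (4), the two values of $j$ assigned to an index differ by at most one. ∎

For $\xi\in\Delta$ and an integer *level* $j\ge0$, define

$$\mathcal R_j(\xi)=\Big\{p\in\bigcup_{b\le3^j}\Delta_b:\ \|p-\xi\|\le3^{-j}\Big\}.$$

This set contains a rounding of $\xi$, so it is not empty. A good approximation belongs to many consecutive $\mathcal R_j$. We show that logarithmically many approximations cover all levels, uniformly in $\xi$.

**Lemma 11.** *For $\xi\in\Delta$ and levels $j_0<j_1$, there are levels $j_0=i_0<i_1<\dots<i_r=j_1$ such that $\mathcal R_{i_{t-1}+1}(\xi)\cap\mathcal R_{i_t}(\xi)\neq\emptyset$ for $1\le t\le r$, and $r\le C_K\ln(j_1+1)$, where $C_K$ depends only on $K$.*

*Proof.* For an integer $h\ge1$, put $G=K3^h$. Call a level $j$ *$h$-good* if there are an integer $b\in[3^j,3^{j+1}]$ and $a\in\mathbb Z^K$ with $\|b\xi-a\|<1/G$, and *$h$-bad* otherwise. In the good case, the entries of $a$ are nonnegative, and their sum equals $b$ because it differs from $b$ by less than $K/G<1$. Thus

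$$a/b\in\mathcal R_i(\xi)\quad\text{for all }j+1\le i\le j+h.\tag{6}$$

We claim that at most $K\log_2G$ levels are $h$-bad. Let $\pi_j$ be the largest size of a set $S\subset\{1,\dots,3^j\}$ for which the points $b\xi$, $b\in S$, are at mutual distance at least $1/G$ in $\mathbb R^K/\mathbb Z^K$. The sequence $(\pi_j)$ is nondecreasing, and $1\le\pi_j\le G^K$ by the pigeonhole principle. The differences between elements of $S+2\cdot3^j$ and of $S$ lie in $[3^j,3^{j+1}]$. If $j$ is $h$-bad, the union of these two sets is therefore separated as well, and $\pi_{j+1}\ge2\pi_j$. The claim follows.

Now choose $i_t$ greedily, as the largest level in $(i_{t-1},j_1]$ for which the required intersection is not empty. Consider a step $t<r$ whose length $i_t-i_{t-1}$ lies in $[2^k,2^{k+1})$. Every level in $(i_{t-1}-2^k,i_{t-1}]$ is $2^{k+2}$-bad, since otherwise (6) would allow $i_t+1$ in place of $i_t$. For fixed $k$ these intervals are disjoint, and only the first can contain negative integers. The number of such steps is thus at most

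$$1+2^{-k}K\log_2\big(K3^{2^{k+2}}\big)\le1+K\log_2K+7K .$$

At most $1+\log_2j_1$ values of $k$ occur. ∎

### B.3 Proof of Theorem 6

Fix $M$ and put $\delta=\gamma\alpha/(1+\alpha)-1>0$. Constants may depend on $K,\alpha,\gamma,\Lambda$, but not on the admissible function $\Phi$ or on $\xi\in\Delta$.

For large $j$, apply Lemma 10 with $m=3^{j+1}$ and $J=\lceil(\ln j)^{\gamma/(1+\alpha)}\rceil$. Since $D_m\le\Lambda(\ln j)^{-\gamma}$, we obtain

$$|\Phi(p)-\Phi(p')|\le C(\ln j)^{-1-\delta}\qquad\text{for all }p,p'\in\mathcal R_j(\xi)\cup\mathcal R_{j+1}(\xi).\tag{7}$$

Next let $p\in\mathcal R_j(\xi)$ and $p'\in\mathcal R_{j^2}(\xi)$. Apply Lemma 11 between $j$ and $j^2$, and pick $p_t\in\mathcal R_{i_{t-1}+1}(\xi)\cap\mathcal R_{i_t}(\xi)$. Any two consecutive terms of $p,p_1,\dots,p_r,p'$ lie in $\mathcal R_i(\xi)\cup\mathcal R_{i+1}(\xi)$ for some $i\ge j$. By (7),

$$|\Phi(p)-\Phi(p')|\le C(r+1)(\ln j)^{-1-\delta}\le C(\ln j)^{-\delta}.$$

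A rational $\xi$ belongs to $\mathcal R_i(\xi)$ for all large $i$. Using the last bound along $j,j^2,j^4,\dots$, we get for rational $\xi$ and every $p\in\mathcal R_j(\xi)$

$$|\Phi(\xi)-\Phi(p)|\le C\sum_{k\ge0}(2^k\ln j)^{-\delta}\le C(\ln j)^{-\delta}.$$

If $\xi,\xi'$ are rational and $\mathrm{TV}(\xi,\xi')\le3^{-j}$, their roundings in $\Delta_{3^j}$ are joined by at most $2K$ replacements of order $3^j$. Hence $\omega_K(3^{-j})\le C(\ln j)^{-\delta}$, and Lemma 9 applies.

Take $t=3\ln n$, and let $\eta_n$ be the infimum over $M$ of the right-hand side of (3). Letting first $n$ and then $M$ tend to infinity shows that $\eta_n\to0$. The bounds of Lemma 9 are uniform in $\Phi$ and $\mu$. By induction on $l$, the measurable functions $f_n^{(l)}$ therefore converge uniformly, with $s_n\le\eta_n+n^{-3}$.

Conditionally on $X_i$, the messages in the definition of $V_n$ are independent with law $\mu_{X_i}$. Apply (3) with a union bound over nodes, layers and coordinates. We get $V_n\le\eta_n+s_n$, except with probability at most $n^{-2}\sum_ld_l$. Inequality (1) and the Borel–Cantelli lemma complete the proof. ∎

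### B.4 Upper bounds of Theorem 8

Here constants do not depend on $M$. We first show that

$$\omega_K(\eta)\le CK^{1-\beta}\eta^\beta.\tag{8}$$

We may assume $0<\eta\le1$. Put $m=\lceil K/\eta\rceil$. For $p\in\Delta_b$, let $p^{(i)}$ be its rounding in $\Delta_{2^im}$. Then $p^{(i)}$ and $p^{(i+1)}$ are joined by at most $2K$ replacements of order $2^{i+1}m$. Also, $p$ and $p^{(i)}$ are joined by at most $bK$ replacements of order $2^imb$, so that $\Phi(p^{(i)})\to\Phi(p)$. Summing a geometric series gives $|\Phi(p)-\Phi(p^{(0)})|\le CKm^{-\beta}$. Finally, if $\mathrm{TV}(p,p')\le\eta$, their roundings in $\Delta_m$ are joined by at most $m\eta+K\le3K$ replacements of order $m$. This proves (8).

**Bias.** By (8), Lemma 9 applies, and the counterpart exists as in Appendix B.3. Take $t=K$ and $M=\lceil N^{\theta_{\mathrm b}/\alpha}\rceil$, so that $K\asymp N^{Q\theta_{\mathrm b}}$. Then

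$$s_n\le C\big(M^{-\alpha}+K^{1-\beta/2}N^{-\beta/2}\big)+e^{-K}\le CN^{-\theta_{\mathrm b}} .$$

**Fluctuation.** Let $\nu,\nu'\in\mathcal M$ satisfy $\mathrm{TV}(\nu,\nu')\le\eta\le1$. By (2) and (8) with $M=\lceil\eta^{-2\theta_0/\alpha}\rceil$,

$$|\Phi(\nu)-\Phi(\nu')|\le C\big(M^{-\alpha}+M^{q(1-\beta)}\eta^\beta\big)\le C\eta^{2\theta_0}.\tag{9}$$

The final bound is trivial for $\eta>1$.

Let $H$ be the Hamming distance from the sample to the compact set of $N$-tuples on which $\Phi$ is at most a median of $\Phi(\hat\mu_N)$. It has bounded differences $1$ and vanishes with probability at least $1/2$. Theorem 15 gives first $\mathbb EH\le\sqrt N$, and then $H\le2\sqrt{Nt}$ with probability at least $1-e^{-t}$, for $t\ge1$. We apply (9) and argue symmetrically for the other tail. Thus $\Phi(\hat\mu_N)$ is within $C(t/N)^{\theta_0}$ of its median with probability at least $1-2e^{-t}$. Integrating this tail allows us to replace the median by the mean.

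Theorem 15 applied to $\Phi$ itself gives the alternative bound $C\sqrt t\,N^{1/2-\beta}$. The better of the two is at most $C\sqrt t\,N^{-\theta_{\mathrm f}}$. Conditioning and a union bound give the estimate on $V_n$. The estimate on $\mathrm{MAE}_n$ follows from (1) and $\theta_{\mathrm b}<\theta_{\mathrm f}$. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 A common construction

We keep the notation of Appendix B.1. A *chain* is a finite sequence of successive moves in $\mathcal M$.

**Lemma 12.** *Consider a chain from a rational $p\in\Delta$ to $\nu$. If the sizes of its displacements sum to less than $1/(2M)$, and its replacements have orders $m_1,\dots,m_r$, then $\mathrm{TV}(p,[\nu])\le\sum_t1/m_t$.*

*Proof.* Choosing an index uniformly couples the measures before and after a move. Glue these couplings into the Markov trajectory of a particle, with initial law $p$ and final law $\nu$. With probability at least $1-\sum_t1/m_t$, no replacement moves the particle. It then travels less than $1/(2M)$ from the center of a cube, and so stays in that cube. ∎

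Given numbers $c_m>0$, charge $\varepsilon^\alpha$ for a displacement of size $\varepsilon$ and $c_m$ for a replacement of order $m$. For nonempty $\mathcal A\subset\mathcal M$, define

$$\Psi(\nu)=\min\Big\{(2M)^{-\alpha},\ \inf\{\text{total cost of a chain from }\nu\text{ to }\mathcal A\}\Big\}.\tag{10}$$

This function vanishes on $\mathcal A$. Since moves are reversible, a move changes $\Psi$ by at most its cost. Since $(\sum\varepsilon_i)^\alpha\le\sum\varepsilon_i^\alpha$, Lemma 12 applies to every chain from a rational point of $\Delta$ of cost less than $(2M)^{-\alpha}$, and to its initial segments.

We use the following model. Let $\mathcal X=\Gamma$ with $P$ uniform, and let $f(x)$ consist of the first $q-1$ coordinates of $x$. If the last coordinates of $x$ and $y$ are $(i+\frac12)/M$ and $(j+\frac12)/M$, set

$$W(x,y)=\frac{((i+j)\bmod M)+\frac12}{M}.$$

For every $x$, the message law $\mu_x$ is the uniform measure $\upsilon$ on $\Gamma$. We write $\hat p\in\Delta_N$ for the empirical measure of the messages at node $1$.

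### C.2 Proof of Theorem 7

The aggregation will use only the weights, so we apply the construction with $q=1$ and any signal. Take $M=3$, $\alpha=1$ and $c_m=1/\ln\ln(m+16)$. Index $\Gamma=\{\frac16,\frac12,\frac56\}$ by $0,1,2$, and let $\mathcal A=\{\nu:[\nu]_0\le[\nu]_2\}$. Write $\check\nu$ for the image of $\nu$ under $w\mapsto1-w$, and define

$$F(\nu)=\tfrac12+\tfrac12\big(\Psi(\nu)-\Psi(\check\nu)\big).$$

This aggregation is replication invariant and satisfies both assumptions with the stated constants. The law of $\hat p$ is invariant under the reflection, so $F(\hat p)$ is symmetric about $1/2$. This proves the first assertion.

**A typical sample is hard to approximate.** Put $A=N(\hat p_0-\hat p_1)$, $B=N(\hat p_0-\hat p_2)$ and $\vartheta=A/B$. For $0<\kappa<1$, let $\Omega_\kappa$ be the event that

$$|A|\le\sqrt N/\kappa,\qquad\kappa\sqrt N\le|B|\le\sqrt N/\kappa,\tag{11}$$

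$$|k\vartheta-j|\ge\kappa^5k^{-2}\quad\text{for all integers }j\text{ and }1\le k\le N^{1/8}.\tag{12}$$

By Chebyshev's inequality and the central limit theorem, (11) fails with probability at most $C\kappa+o(1)$.

Under (11) we have $|\vartheta|\le\kappa^{-2}$. For fixed $B$ and $k$, at most $5k\kappa^{-2}$ integers $j$ can then violate (12), and each does so for at most $2\kappa^4\sqrt Nk^{-3}+1$ values of $A$. Summing over $k$ and $B$, at most $C(\kappa N+\kappa^{-3}N^{3/4})$ pairs $(A,B)$ satisfy (11) but not (12). Each pair determines the three counts, and so has probability at most $C/N$ by Stirling's formula. Therefore, with an absolute constant $C$,

$$\limsup_{N\to\infty}\mathbb P(\Omega_\kappa^c)\le C\kappa.\tag{13}$$

**Such a sample is far from $\mathcal A$.** We claim that, for fixed $\kappa$ and large $N$, we have $\Psi(\hat p)=1/6$ on $\Omega_\kappa\cap\{B>0\}$.

Suppose instead that some chain from $\hat p$ to $\mathcal A$ costs less than $1/6$. Put $v=B/N$ and $\tau=N^{-1/8}$. Along the chain, let $\lambda$ be the running sum of $1/(mv)$ over the replacements made so far, where $m$ is their order. By Lemma 12, the current measure $\nu$ satisfies $\mathrm{TV}(\hat p,[\nu])\le v\lambda$. Since $\hat p_0-\hat p_2=v$, the final value of $\lambda$ is at least $1/2$.

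Consider a replacement of order $m$ applied to $\nu$ while $\lambda\le1/4$. The numbers $k=m([\nu]_0-[\nu]_2)$ and $j=m([\nu]_0-[\nu]_1)$ are integers, and

$$|k-mv|\le2mv\lambda,\qquad|j-mv\vartheta|\le2mv\lambda .$$

Write $y=1/(mv)$ for the increment of $\lambda$. Then $1\le k\le2/y$ and $|k\vartheta-j|\le4\lambda/(\kappa^2y)$. If $k>N^{1/8}$, then $y\le2\tau$. Otherwise, (12) gives $\kappa^5y^2/4\le4\lambda/(\kappa^2y)$. In both cases,

$$y\le2\tau+3\kappa^{-3}\lambda^{1/3}.\tag{14}$$

Call a replacement *coarse* if its order is at most $N$. Each of these costs at least $c_N$, so their number $r$ is less than $\frac16\ln\ln(N+16)$. Since $mc_m$ is increasing, the other replacements contribute at most $1/(6Nc_Nv)$ to $\lambda$ in total. By (11), this is at most $\tau$ for large $N$.

Let $\lambda_t$ be $\tau$ plus the increments of the first $t$ coarse replacements. It bounds $\lambda$ until the next coarse replacement, and $\lambda_r$ bounds the final value. As long as $\lambda_t\le1/4$, inequality (14) gives $\lambda_{t+1}\le6\kappa^{-3}\lambda_t^{1/3}$. By induction,

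$$\lambda_t\le(6\kappa^{-3})^{3/2}\,\tau^{3^{-t}} .$$

Now $3^r\le(\ln(N+16))^{(\ln3)/6}=o(\ln N)$, so this bound tends to $0$ uniformly over $t\le r$. For large $N$ the induction therefore reaches $t=r$ and gives $\lambda_r\le1/4$. This contradiction proves the claim.

When $B>0$, the reflection of $\hat p$ lies in $\mathcal A$. Hence $F(\hat p)=7/12$ on $\Omega_\kappa\cap\{B>0\}$. We have $\mathbb P(B>0)\to1/2$, and $\kappa$ in (13) is arbitrary. The symmetry of $F(\hat p)$ now gives the second assertion. ∎

### C.3 Lower bounds of Theorem 8

**Lemma 13.** *Let $m_0$ be an integer with $\sqrt{NK}\le m_0\le N/256$. With probability at least $1-eN^{3/2}2^{-K}$,*

$$\mathrm{TV}(\hat p,p)\ge\frac K{1024\,m_0}\qquad\text{for all }p\in\bigcup_{m\le m_0}\Delta_m .$$

*Proof.* Fix $m\le m_0$. Put $\ell=N/m$ and $a=N/(256m_0)\ge1$. Let $S$ be the set of integers within distance $a$ of $\ell\mathbb Z$. Let $\pi$ be the mass function of the Poisson law of mean $N/K$. It is unimodal, and Stirling's formula gives $\max\pi\le\sqrt{K/N}\le m_0/N$.

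Partition $\mathbb R$ into half-open intervals $I$ of length $\ell$, centered on $\ell\mathbb Z$. Each contains at least $\ell/2$ integers, of which at most $3a$ lie in $S$. The maximum of $\pi$ on $I\cap\mathbb Z$ is at most $2\pi(I)/\ell$ plus its oscillation there. By unimodality, these oscillations sum to at most $2\max\pi$. Hence

$$\pi(S)\le3a\,(2/\ell+2m_0/N)\le12/256<1/16 .$$

Among $K$ independent variables of law $\pi$, at least half fall in $S$ with probability at most $2^K16^{-K/2}=2^{-K}$. Their sum equals $N$ with probability at least $1/(e\sqrt N)$, and conditionally on this event they have the law of $N\hat p$. So, except with probability $e\sqrt N2^{-K}$, at least $K/2$ coordinates of $\hat p$ are farther than $a/N$ from $\frac1m\mathbb Z$. Then $\mathrm{TV}(\hat p,p)\ge Ka/(4N)$ for all $p\in\Delta_m$. A union bound over $m$ concludes. ∎

In (10), take $c_m=m_0^{1-\beta}/m$ and a set $\mathcal A$ containing $\mathcal A_0=\bigcup_{m\le m_0}\mathcal M_m$. A replacement of order $m\le m_0$ stays in $\mathcal A_0$, where $\Psi=0$. For $m>m_0$ we have $c_m\le m^{-\beta}$. Thus $\Psi$ is admissible with $\Lambda=1$ and $D_m=m^{-\beta}$. By Lemma 12,

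$$\Psi(\hat p)\ge\min\Big\{(2M)^{-\alpha},\ m_0^{1-\beta}\inf_{\nu\in\mathcal A}\mathrm{TV}(\hat p,[\nu])\Big\}.\tag{15}$$

We use $\Psi$ as the first layer and $F^{(l)}(z,\cdot)=z^\alpha$ for $l\ge2$. In both cases below, $K$ grows like a positive power of $N$ and the hypothesis of Lemma 13 holds for large $N$. Its conclusion thus holds with probability tending to $1$.

**(a) Bias.** Take $M=\lfloor N^{\theta_{\mathrm b}/\alpha}\rfloor$, $m_0=\lceil\sqrt{NK}\rceil$ and $\mathcal A=\mathcal A_0$. Here $K=o(N)$, because $Q\theta_{\mathrm b}<1$. Since $K\le m_0$, we have $\upsilon\in\mathcal A$, and therefore $\Psi(p)\le m_0^{1-\beta}\mathrm{TV}(p,\upsilon)$ for every rational $p\in\Delta$. By the law of large numbers, the continuous counterpart of this fixed network is $0$ at every layer $l\ge1$.

On the other hand, (15) and Lemma 13 give, with probability tending to $1$,

$$\Psi(\hat p)\ge c\min\big(M^{-\alpha},Km_0^{-\beta}\big)\ge cN^{-\theta_{\mathrm b}} .$$

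Since $s_n\ge\mathbb E\Psi(\hat p)$ and $\mathrm{MAE}_n\ge\Psi(\hat p)^{\alpha^{L-1}}$, assertion (a) follows.

**(b) Fluctuation.** Put $\theta=\min(\theta_0,\frac1{2Q})$ and $M=\lfloor N^{\theta/\alpha}\rfloor$, so that $K\le\sqrt N$. Take $m_0=\lfloor K\sqrt N/256\rfloor$, a set $\Gamma'\subset\Gamma$ with $\lfloor K/2\rfloor$ points, and

$$\mathcal A=\mathcal A_0\cup\{\nu:\ [\nu](\Gamma')\le\upsilon(\Gamma')\}.$$

The variable $Z=2\sqrt N(\hat p(\Gamma')-\upsilon(\Gamma'))$ is asymptotically standard normal. If $Z\le0$, then $\Psi(\hat p)=0$. If $Z\ge1/2$ and the conclusion of Lemma 13 holds, the infimum in (15) is at least $1/(4\sqrt N)$, and

$$\Psi(\hat p)\ge c\min\big(N^{-\theta},\,N^{Q\theta(1-\beta)-\beta/2}\big).$$

When $\theta=\theta_0$, both terms equal $N^{-\theta_0}$. Otherwise $\beta>\frac12+\frac1{2Q}$, and the minimum is $N^{1/2-\beta}$. In either case it is at least $N^{-\theta_{\mathrm f}}$.

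A standard normal variable exceeds $1/2$ with probability greater than $0.3$. So, for large $N$, each of the events $\Psi(\hat p)=0$ and $\Psi(\hat p)\ge cN^{-\theta_{\mathrm f}}$ has probability at least $1/4$. On one of them, $\Psi(\hat p)$ differs from the constant $f_n^{(1)}=\mathbb E\Psi(\hat p)$ by at least $cN^{-\theta_{\mathrm f}}/2$. ∎

## Appendix D. Useful Results

**Lemma 14 (Stirling's bounds, classical).** *For every integer $k\ge1$, we have $\sqrt{2\pi k}\,(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$.*

**Theorem 15 (McDiarmid, 1989).** *Let $g$ be a real measurable function of $N$ independent random variables. If changing any one variable changes $g$ by at most $D>0$, then for all $t>0$,*

$$\mathbb P\big(g-\mathbb Eg\ge D\sqrt{Nt/2}\big)\le e^{-t},$$

*and the same holds for $-g$.*

## References

R. Combes. An extension of McDiarmid's inequality. arXiv:1511.05240, 2015.

M. Cordonnier, N. Keriven, N. Tremblay and S. Vaiter. Convergence of message-passing graph neural networks with generic aggregation on large random graphs. *Journal of Machine Learning Research*, 25, 2024. arXiv:2304.11140.

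R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40:40–50, 1969.

P. Erdős. On a Diophantine equation (in Hungarian). *Matematikai Lapok*, 1:192–210, 1950.

F. R. Hampel. A general qualitative definition of robustness. *Annals of Mathematical Statistics*, 42:1887–1896, 1971.

N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.

N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

E. Levin, Y. Ma, M. Díaz and S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.

S. Maskey, R. Levie, Y. Lee and G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.

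A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. *COLT*, 2018.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
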